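# Federated Learning with Entropic Trajectory Matching: Near-Optimal Round Complexity for Known Convex Losses on a Finite Data Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server cannot see the training data, but it knows the per-example loss and observes the global training trajectory. Recent methods fit an auxiliary dataset to this trajectory and use it to predict the next step. We determine how many rounds this knowledge can save. Suppose the examples lie in a known finite universe of size $e^p$, each round reveals the exact global loss and gradient, and server computation is not counted. We propose entropic trajectory matching (FedETM), which reaches error $\varepsilon$ in $O((p/\varepsilon)^{2/3})$ rounds for differentiable Lipschitz convex losses. For smooth convex losses it needs $O((p/\varepsilon)^{1/3})$ rounds, up to a doubly logarithmic factor. The optimal black-box complexities are $\varepsilon^{-2}$ and $\varepsilon^{-1/2}$. Our bounds hold for every dataset, every partition among clients and every model dimension. For round budgets $T$ with $C\log T\le p\le T$, we show that both are optimal in high dimension up to a factor $O(\log p)$, even among randomized algorithms. For smooth nonconvex losses and fixed $p$, the same approach lowers the exponent for finding an $\varepsilon$-stationary point from $2$ to $4/3$.

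## 1 Introduction

In Federated Learning (McMahan et al., 2017), clients train a shared model by exchanging updates with a server while their data stay local. The main cost is the number of communication rounds. When the clients' data differ, local training drifts away from the global objective. Methods such as FedProx (Li et al., 2020) and SCAFFOLD (Karimireddy et al., 2020) correct the drift with earlier models and gradients.

Chen et al. (2023) argued that the training trajectory holds more information than these linear corrections extract. Their method, FedPTR, fits a synthetic dataset to recent global updates and trains on it to project the next model. It performs well in experiments, but its analysis does not show an advantage. The accuracy of the synthetic dataset is assumed, and the resulting rate equals that of FedProx. This leaves the underlying question open: *can a dataset fitted to the trajectory provably speed up training, and by how much?*

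We study this question in a model where the server knows the loss $\ell(w;z)$ and a finite universe $\mathcal Z$ of possible examples, but not the data. Write $p=\log|\mathcal Z|$, the description length of one example. Our method maintains the maximum-entropy weighted dataset that reproduces the trajectory so far. For small $\varepsilon$, its round complexity compares as follows with the optimal dimension-free black-box bounds (Nemirovski and Yudin, 1983; Nesterov, 1983; Carmon et al., 2020a).

| Per-example loss | Target | Black box | FedETM |
|---|---|---|---|
| convex, differentiable, $G$-Lipschitz | loss gap $\varepsilon$ | $(GR/\varepsilon)^2$ | $(pGR/\varepsilon)^{2/3}$ |
| convex, $L$-smooth | loss gap $\varepsilon$ | $(LR^2/\varepsilon)^{1/2}$ | $(pLR^2/\varepsilon)^{1/3}$ |
| nonconvex, $L$-smooth | gradient norm $\varepsilon$ | $L\Delta/\varepsilon^2$ | $p^{1/3}(L\Delta/\varepsilon^2)^{2/3}$ |

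Here $R$ bounds the norm of the solution and $\Delta$ bounds the initial loss gap. The last two FedETM entries omit a doubly logarithmic factor.

Our contributions are the following.

- We prove that trajectory matching improves the exponent in all three settings, given exact aggregated gradients and loss values. No similarity among clients is needed, and the accuracy of the auxiliary dataset is derived rather than assumed.
- We prove that both convex bounds are optimal up to a factor $O(\log p)$ when $C\log T\le p\le T$. The lower bound holds even if the server sees each client's gradient separately.
- For Lipschitz convex losses, we allow $\mathcal Z$ to be any pool of public or synthetic examples. The guarantee then degrades only by the gradient error of the best reweighting of the pool.

## 2 Related Work

**Federated Learning for Heterogeneous Data.** For unrelated local objectives and a broad class of methods with local computation, Arjevani and Shamir (2015) proved round lower bounds of order $\varepsilon^{-1}$ (Lipschitz) and $\varepsilon^{-1/2}$ (smooth). A fixed proxy whose Hessian is $\delta$-close to the true one replaces $L$ by $\delta$ (Kovalev et al., 2022; Woodworth et al., 2023). This leaves the exponent unchanged and requires a good proxy to be supplied.

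**Federated Learning with Trajectory Matching.** Cazenavette et al. (2022) introduced trajectory matching for dataset distillation. DynaFed (Pi et al., 2023) and FedPTR (Chen et al., 2023) apply it to the global federated trajectory. We take from FedPTR the idea of refitting the dataset repeatedly and trusting it only for the next step. Our matching rule and updates differ, so our theorems do not cover FedPTR itself.

**Entropy Projections.** Our matching step is the projection of Csiszár (1975). Its use as a progress measure is familiar from boosting (Warmuth et al., 2006) and private multiplicative weights (Hardt and Rothblum, 2010). Ullman (2015) extended the latter to convex minimization queries, with order $p/\varepsilon^2$ updates. For quadratics, Jambulapati et al. (2023) recover a preconditioner from a known matrix dictionary with polylogarithmically many matrix-vector products. Our lower bound shows that general convex losses need polynomially many rounds.

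**Faster First-Order Methods.** Jiang et al. (2023) learn a curvature model online and charge failed steps to its improvement. Cube-root complexities are known for quadratics of bounded trace (Liu et al., 2023) and for optimization over the $\ell_1$ ball (Martínez-Rubio et al., 2026; Loginov et al., 2026). We assume neither structure. Our updates borrow the correction term of optimistic methods (Rakhlin and Sridharan, 2013; Malitsky and Tam, 2020) and the idea of accelerating a ball oracle (Carmon et al., 2020b). Our lower bound builds on the chains of Woodworth and Srebro (2016), and on the smoothing and masking devices of Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2019).

## 3 Proposed Method

**Preliminaries on Federated Learning.** Client $i\in[N]$ holds a dataset $\mathcal D_i$, and there are $M$ examples in total. The objective is
$$\mathcal L(w)=\frac1M\sum_{i=1}^N\sum_{z\in\mathcal D_i}\ell(w;z),\qquad w\in\mathbb R^d .$$
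In one *round*, the server broadcasts a point $y$ and receives the aggregates $\mathcal L(y)$ and $\nabla\mathcal L(y)$. These do not depend on how the data are divided among clients. All norms are Euclidean.

The server knows $\ell$, a finite set $\mathcal Z$, and a distribution $\pi$ with full support on $\mathcal Z$, uniform by default. An *auxiliary dataset* is a probability vector $q$ on $\mathcal Z$. We write
$$\mathcal L_q(w)=\sum_{z\in\mathcal Z}q(z)\ell(w;z),\qquad \Phi(q)=\mathrm{KL}(q\,\|\,\pi).$$

**Extracting Global Information.** The auxiliary dataset starts at $q=\pi$ and is never reset. Every round is a call to Algorithm 1, which solves a convex program in $|\mathcal Z|$ variables. The tolerance $\sigma$ and the "exact case" are specified in Assumption 4.1.

> **Algorithm 1: Entropic Trajectory Matching, ETM$(y)$**
> 1. Spend one round at $y$, and add $y$ to the trajectory $\mathcal Y$.
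> 2. Replace $q$ by the minimizer of $\Phi$ subject to $\|\nabla\mathcal L_q(y')-\nabla\mathcal L(y')\|\le\sigma$ for all $y'\in\mathcal Y$. In the exact case, also require $\mathcal L_q(y')=\mathcal L(y')$.

The intuition is as follows. Over $T$ rounds $\Phi$ rises by at most $p$, so a typical round changes the mean of a bounded statistic by about $\sqrt{p/T}$. For a *nonnegative* bounded statistic, the change is at most a constant fraction of its mean plus $O(p/T)$. Convexity makes the curvature of every example nonnegative. Our updates tolerate the constant fraction, so $G$ and $L$ are in effect multiplied by $p/T$.

**Projecting the Next Step.** For Lipschitz losses, the server takes a proximal step on the auxiliary dataset, corrected by its previous prediction error. If a round changes $q$ substantially, the server keeps the information and discards the step. Let $\mathcal W=\{w:\|w\|\le R\}$.

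> **Algorithm 2: FedETM for Lipschitz losses**
> 1. Set $n=0$ and $w_0=e_0=0$.
> 2. Repeat $T$ times:
>    - Compute $y=\arg\min_{w\in\mathcal W}\ \mathcal L_q(w)+\langle e_n,w\rangle+\frac1{2\eta}\|w-w_n\|^2$.
>    - Set $q^-=q$ and call ETM$(y)$.
>    - If $\Phi(q)-\Phi(q^-)\le 2p/T$, accept the step: increase $n$ by one, and set $w_n=y$ and $e_n=\nabla\mathcal L_q(y)-\nabla\mathcal L_{q^-}(y)$.
> 3. Output $\bar w=\frac1n\sum_{t=1}^nw_t$.

**Verified Projection.** For smooth losses, the server alternates matching and projection until a prediction is confirmed. Let $\psi(y)=\frac\lambda2\|y-c\|^2$ if $\|y-c\|\le r$, and $\psi(y)=+\infty$ otherwise.

> **Algorithm 3: Project$(c,r,\tau,\lambda)$**
> 1. Call ETM$(c)$.
> 2. Find $y$ with $-\nabla\mathcal L_q(y)\in\partial\psi(y)$ and $\mathcal L_q(y)+\psi(y)\le\mathcal L_q(c)$. Any minimizer of $\mathcal L_q+\psi$ qualifies.
> 3. Set $q^-=q$ and call ETM$(y)$.
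> 4. If $\|\nabla\mathcal L(y)-\nabla\mathcal L_{q^-}(y)\|\le\tau$ and $|\mathcal L(y)-\mathcal L_{q^-}(y)|\le2r\tau$, return $y$. Otherwise go to line 2.

For nonconvex losses, FedETM iterates $x\leftarrow\text{Project}(x,r,\tau,\lambda)$ until the gradient is small. For convex losses, it repeats the following phase, which halves a bound $\Delta$ on the loss gap.

> **Algorithm 4: Accelerated phase$(x,v,R,\Delta,H)$**
> 1. Set $r=R/H^{3/2}$ and $\tau=\Delta/(8Hr)$.
> 2. Repeat $3H$ times:
>    - Let $c=x+(v-x)/H$, $y=\text{Project}(c,r,\tau,0)$ and $g=\nabla\mathcal L(y)$.
>    - If $\mathcal L(y)\le\mathcal L(x)-\Delta/(4H)$, set $x\leftarrow y$. Otherwise, if $g\ne0$, set $v\leftarrow v-Hr\,g/\|g\|$.
> 3. Return $x$.

## 4 Theoretical Analysis

We begin with the assumptions. Throughout, $O(\cdot)$ and $\lesssim$ hide only absolute constants, and $\iota(x)=\log\log(16+x)$. Server subproblems are solved exactly, and the parameters in each theorem are known to the server.

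**Assumption 4.1.** For some $p\ge1$ and $\sigma\ge0$, there is a distribution $q^*$ on $\mathcal Z$ with $\Phi(q^*)\le p$ and $\|\nabla\mathcal L(w)-\nabla\mathcal L_{q^*}(w)\|\le\sigma$ for all $w$. The *exact case* is $\mathcal L=\mathcal L_{q^*}$ and $\sigma=0$.

If the training examples lie in $\mathcal Z$ and $\pi$ is uniform, the exact case holds automatically with $p=\max\{1,\log|\mathcal Z|\}$. Take $q^*$ to be the pooled empirical distribution. For a general pool, Assumption 4.1 resembles the gradient dissimilarity assumption of Chen et al. (2023). They require it of the dataset that matching returns, whereas we require only that a good dataset exists.

**Assumption 4.2.** Every $\ell(\cdot;z)$ is convex, differentiable and $G$-Lipschitz.

**Assumption 4.3.** Every $\ell(\cdot;z)$ has an $L$-Lipschitz gradient, and $\ell(\cdot;z)+\frac{L_-}2\|\cdot\|^2$ is convex, where $0\le L_-\le L$.

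Assumption 4.2 puts no bound on smoothness. A nondifferentiable convex loss can therefore be handled by having clients use its Moreau envelope with an arbitrarily small parameter. In Assumption 4.3, $L_-=0$ is the convex case, and $L_-=L$ covers all $L$-smooth losses.

**Theorem 4.4 (Lipschitz convex convergence).** *Under Assumptions 4.1 and 4.2, Algorithm 2 with $\eta=R/(pG/\sqrt T+\sigma\sqrt T)$ uses $T$ rounds and satisfies*
$$\mathcal L(\bar w)-\min_{\mathcal W}\mathcal L=O\Big(\frac{pGR}{T^{3/2}}+\sigma R\Big).$$

**Theorem 4.5 (Smooth convex convergence).** *Suppose the exact case of Assumption 4.1 holds, and Assumption 4.3 holds with $L_-=0$.*

*(a) If $K=LR^2/\varepsilon\ge1$, FedETM finds $x$ with $\mathcal L(x)\le\min_{\mathcal W}\mathcal L+\varepsilon$ in $O\big((pK)^{1/3}\iota(K)^{2/3}\big)$ rounds.*

*(b) Suppose $\mathcal L$ is $\mu$-strongly convex and $\mathcal L(0)-\min\mathcal L\le\Delta$. For every integer $J\ge1$, FedETM reaches gap $2^{-J}\Delta$ in $O\big((pL/\mu)^{1/3}(\iota J)^{2/3}+\iota J\big)$ rounds, where $\iota=\iota(L/\mu)$.*

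**Theorem 4.6 (Nonconvex convergence).** *Suppose the exact case of Assumption 4.1 and Assumption 4.3 hold, and $\mathcal L(0)-\inf\mathcal L\le\Delta$. Then FedETM finds $x$ with $\|\nabla\mathcal L(x)\|\le\varepsilon$ in*
$$O\Big(\iota(L\Delta/\varepsilon^2)\Big[1+\frac{\sqrt{pL\Delta}}{\varepsilon}+\frac{(pLL_-)^{1/3}\Delta^{2/3}}{\varepsilon^{4/3}}\Big]\Big)$$
*rounds.*

The proofs are in Appendices A and B. For fixed problem parameters, Theorem 4.6 gives squared gradient norm $O(T^{-3/2}\log\log T)$ after $T$ rounds. The rate proved for FedPTR is $O(1/T)$. We next show that the convex exponents cannot be improved.

**Theorem 4.7 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $C\log T\le p\le T$ and $G,L,R>0$. There are a universe with $\log|\mathcal Z|\le p$ and a loss satisfying Assumption 4.2, in dimension polynomial in $T$, such that every randomized $T$-round algorithm that knows the loss has*
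$$\mathcal L(\hat w)-\min\mathcal L\ \ge\ c\,\frac{p}{\log p}\cdot\frac{GR}{T^{3/2}}$$
*with probability at least $1/2$, on some dataset in $\mathcal Z$ whose objective has a minimizer in $\mathcal W$. Here $\hat w$ is the algorithm's output. The same holds for a loss satisfying Assumption 4.3 with $L_-=0$, with the bound*
$$c\,\frac{p}{\log p}\cdot\frac{LR^2}{T^3}.$$
*Queries and outputs may be anywhere in $\mathbb R^d$, and the algorithm may see each client's value and gradient separately.*

The proof is in Appendix C.

**Corollary 4.8.** *For $C\log T\le p\le T$, FedETM attains half of the two errors in Theorem 4.7 within $O(T(\log p)^{2/3})$ and $O(T\log p)$ rounds, respectively, on every dataset in a universe with $\log|\mathcal Z|\le p$.*

This follows by substitution in Theorems 4.4 and 4.5(a). In the latter, $K\lesssim T^3$ and $\log T\lesssim p$ give $\iota(K)\lesssim\log p$.

## 5 Conclusion

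For a known convex loss on a finite universe, matching the trajectory multiplies the optimal black-box error by about $p/T$. In the range $C\log T\le p\le T$, no other use of the same oracle does substantially better. This confirms the premise of FedPTR in an idealized model and quantifies it.

The results have several limitations. They assume full participation and full-batch gradients, and the gain appears only once $T$ exceeds $p$. Matching over a whole universe uses $e^p$ variables. Theorem 4.4 permits a small pool instead, but we prove the smooth bounds only in the exact case. We do not claim that Theorems 4.5(b) and 4.6 are optimal, and we report no experiments.

## References

- Y. Arjevani, O. Shamir (2015). Communication complexity of distributed convex learning and optimization. NeurIPS.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020a). Lower bounds for finding stationary points I. Math. Program.
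- Y. Carmon et al. (2020b). Acceleration with a ball optimization oracle. arXiv:2003.08078.
- G. Cazenavette et al. (2022). Dataset distillation by matching training trajectories. CVPR.
- T. Chen, Y. Cao, Y. Wang, C.-J. Hsieh, J. Chen (2023). Federated learning with projected trajectory regularization. arXiv:2312.14380.
- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. Ann. Probab.
- J. Diakonikolas, C. Guzmán (2019). Lower bounds for parallel and randomized convex optimization. COLT.
- C. Guzmán, A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. J. Complexity.
- M. Hardt, G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. FOCS.
- A. Jambulapati et al. (2023). Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
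- R. Jiang, Q. Jin, A. Mokhtari (2023). Online learning guided curvature approximation. COLT.
- S. P. Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. ICML.
- D. Kovalev et al. (2022). Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS.
- T. Li et al. (2020). Federated optimization in heterogeneous networks. MLSys.
- Y. Liu et al. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
- T. Loginov et al. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- Y. Malitsky, M. Tam (2020). A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim.
- D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina (2026). Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
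- B. McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Y. Nesterov (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl.
- R. Pi et al. (2023). DynaFed: Tackling client data heterogeneity with global dynamics. CVPR.
- A. Rakhlin, K. Sridharan (2013). Online learning with predictable sequences. COLT.
- J. Ullman (2015). Private multiplicative weights beyond linear queries. PODS.
- M. Warmuth, J. Liao, G. Rätsch (2006). Totally corrective boosting algorithms that maximize the margin. ICML.
- B. Woodworth, K. Mishchenko, F. Bach (2023). Two losses are better than one. arXiv:2302.03542.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. NeurIPS.

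## Appendix A. Proof of Theorem 4.4

Write $\ell_z=\ell(\cdot;z)$, $h(q,q')=\|\sqrt q-\sqrt{q'}\|$ and $\|\xi\|_q=(\mathbb E_q\xi^2)^{1/2}$.

**Lemma A.1.** *If $q$ is the auxiliary dataset at some time and $q'$ is a later one, then*
$$0\le\Phi(q)\le\Phi(q')\le p,\qquad h(q,q')^2\le\Phi(q')-\Phi(q).$$
*For any distributions $q,q'$ and any $\xi:\mathcal Z\to\mathbb R$,*
$$\sum_z|q(z)-q'(z)|\,|\xi(z)|\le h(q,q')\big(\|\xi\|_q+\|\xi\|_{q'}\big),\tag{1}$$
$$\|\xi\|_q\le\|\xi\|_{q'}+h(q,q')\max_z|\xi(z)|.\tag{2}$$

*Proof.* The feasible sets of ETM are nested, compact and convex, and they contain $q^*$. This gives the first claim.

If $q$ minimizes $\Phi$ over a convex set containing $q'$, then $\mathrm{KL}(q'\|q)\le\Phi(q')-\Phi(q)$ (Csiszár, 1975). Moreover, $-\log x\ge1-x$ gives $\mathrm{KL}(q'\|q)\ge2-2\sum_z\sqrt{q(z)q'(z)}=h(q,q')^2$.

For (1), write $|q-q'|=|\sqrt q-\sqrt{q'}|(\sqrt q+\sqrt{q'})$ and apply Cauchy–Schwarz. Inequality (2) is the triangle inequality for the vector $\sqrt q\,\xi$. ∎

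*Proof of Theorem 4.4.* Put $\kappa=2p/T$ and $\Gamma=pG/\sqrt T+\sigma\sqrt T$, so that $\eta=R/\Gamma$. Each rejected step raises $\Phi$ by more than $\kappa$. Hence the final number of accepted steps satisfies $T/2\le n\le T$.

Let $q_t$ and $q_t^+$ be the auxiliary datasets just before and just after the round at $w_t$. Set
$$g_t=\nabla\mathcal L(w_t),\qquad u_t=w_t-w_{t-1},\qquad U=\sum_{t=1}^n\|u_t\|^2,\qquad\Lambda=\Gamma\sqrt U.$$
By Lemma A.1, $h(q_t,q_t^+)\le\sqrt\kappa$ and $\|e_t\|\le2G\sqrt\kappa$. The matching constraint gives $\|g_t-\nabla\mathcal L_{q_t}(w_t)-e_t\|\le\sigma$. The optimality condition for $w_t$ therefore yields, for all $x\in\mathcal W$,
$$\langle g_t,w_t-x\rangle\le\langle e_t-e_{t-1}-u_t/\eta,\ w_t-x\rangle+\sigma\|w_t-x\|.\tag{3}$$

**Step 1: weighted sums.** For $s,t\in[n]$, define the nonnegative arrays
$$D_{ts}=\|w_t-w_s\|,\qquad E_{ts}=|\langle e_t,w_s-w_t\rangle|,$$
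$$\beta_{ts}=\langle g_t-g_s,w_t-w_s\rangle,\qquad I_{ts}=\Phi(q^+_{\max(s,t)})-\Phi(q_t).$$
For an array $X$, let
$$S(X)=\sum_{s,t}2^{-|t-s|}X_{ts},\qquad X^\triangle_{ts}=X_{ts}+X_{t-1,s}+X_{t-1,t},$$
where entries with index $0$ are zero.

The weights in each row sum to at most $3$. For $X\ge0$, the three terms of $X^\triangle$ contribute at most $S(X)$, $2S(X)$ and $6S(X)$. Thus $S(X^\triangle)\le9S(X)$.

For each integer $j$, we have $\sum_tD_{t,t+j}^2\le j^2U$ by Cauchy–Schwarz. Also $\sum_tI_{t,t+j}\le(|j|+1)p$, since each increment of $\Phi$ is counted at most $|j|+1$ times. Consequently,
$$S(D^2)\le12U,\qquad S(D)\le\sqrt{3T\,S(D^2)}\le6\sqrt{TU},\qquad S(I)\le7p.\tag{4}$$

**Step 2: prediction errors control curvature.** Taking $x=w_s$ in (3) gives
$$\langle g_t,w_t-w_s\rangle\le E^\triangle_{ts}+\|u_t\|D_{ts}/\eta+\sigma D_{ts}.$$
The weighted sum of the left side is $S(\beta)/2$. The weighted sum of $\|u_t\|D_{ts}$ is at most $\sqrt{3U\cdot12U}=6U$. Hence
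$$S(\beta)\le18S(E)+12U/\eta+12\Lambda.\tag{5}$$

**Step 3: curvature controls prediction errors.** Fix $t\ge2$ and $s\in[n]$, and let
$$\xi(z)=\langle\nabla\ell_z(w_t)-\nabla\ell_z(w_{t-1}),\ w_s-w_t\rangle,\qquad\text{so that}\quad|\xi(z)|\le2GD_{ts}.$$
Both $q_t$ and $q_t^+$ match the gradient at $w_{t-1}$ to within $\sigma$. By (1),
$$E_{ts}\le\sqrt\kappa\big(\|\xi\|_{q_t}+\|\xi\|_{q_t^+}\big)+2\sigma D_{ts}.$$

Let $b_z(x,y)=\ell_z(x)-\ell_z(y)-\langle\nabla\ell_z(y),x-y\rangle$. Direct expansion gives
$$\xi(z)=b_z(w_s,w_{t-1})-b_z(w_s,w_t)-b_z(w_t,w_{t-1}),$$
and convexity gives $0\le b_z(x,y)\le\langle\nabla\ell_z(x)-\nabla\ell_z(y),x-y\rangle$.

The dataset $\bar q=q^+_{\max(s,t)}$ matches the gradients at all three points $w_{t-1},w_t,w_s$. Therefore $\mathbb E_{\bar q}|\xi|\le(\beta+2\sigma D)^\triangle_{ts}$, and
$$\|\xi\|^2_{\bar q}\le2GD_{ts}\,(\beta+2\sigma D)^\triangle_{ts}.$$
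By Lemma A.1, both $h(q_t,\bar q)$ and $h(q_t^+,\bar q)$ are at most $\sqrt{I_{ts}}$. Applying (2), we obtain
$$E_{ts}\le2\sqrt{2\kappa GD_{ts}(\beta+2\sigma D)^\triangle_{ts}}+4G\sqrt{\kappa I_{ts}}\,D_{ts}+2\sigma D_{ts}.$$
For $t=1$ we use $E_{1s}\le2G\sqrt\kappa D_{1s}$ instead. Summing with weights and applying Cauchy–Schwarz gives
$$S(E)\lesssim\sqrt{\kappa G\,S(D)\,S(\beta+2\sigma D)}+G\sqrt{\kappa S(I)S(D^2)}+\sigma S(D)+G\sqrt{\kappa U}.$$
By (4) and $p\ge1$, the quantity $\kappa GS(D)$ and each of the last three terms are $O(\Lambda)$.

Now insert (5) and use the arithmetic-geometric mean inequality. For absolute constants $C_i$,
$$S(E)\le C_1\sqrt{\Lambda\big(S(E)+U/\eta+\Lambda\big)}+C_1\Lambda\le\tfrac19\big(S(E)+U/\eta\big)+C_2\Lambda.$$
Rearranging and using $\Lambda=\Gamma\sqrt U$ gives
$$S(E)\le\frac U{8\eta}+\frac98C_2\Gamma\sqrt U\le\frac U{4\eta}+C_3\eta\Gamma^2.\tag{6}$$

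**Step 4: telescoping.** Let $x$ minimize $\mathcal L$ on $\mathcal W$. We have
$$-\sum_t\langle u_t,w_t-x\rangle=\tfrac12\big(\|x\|^2-\|w_n-x\|^2-U\big)$$
and
$$\sum_t\langle e_t-e_{t-1},w_t-x\rangle=\langle e_n,w_n-x\rangle-\sum_{t<n}\langle e_t,u_{t+1}\rangle\le\frac{\eta\|e_n\|^2}2+\frac{\|w_n-x\|^2}{2\eta}+2S(E).$$
Sum (3) over $t$ and apply (6). The terms in $U$ and $\|w_n-x\|^2$ cancel. Since $\|e_n\|^2\le8\Gamma^2$, we are left with
$$\sum_t\langle g_t,w_t-x\rangle\le\frac{R^2}{2\eta}+O(\eta\Gamma^2)+2n\sigma R=O(R\Gamma)+2n\sigma R.$$
By convexity and $n\ge T/2$, this gives $\mathcal L(\bar w)-\mathcal L(x)\lesssim R\Gamma/T+\sigma R\lesssim pGR/T^{3/2}+\sigma R$. ∎

## Appendix B. Proofs of Theorems 4.5 and 4.6

**Lemma B.1.** *Suppose the exact case of Assumption 4.1 and Assumption 4.3 hold. Put $A=\frac{Lr}\tau\big(1+\frac{L_-r}\tau\big)$. For any $\lambda\ge0$, a call to Project$(c,r,\tau,\lambda)$ terminates after $O(\iota(Lr/\tau)+A\,\delta\Phi)$ rounds, where $\delta\Phi$ is the increase of $\Phi$ during the call.*

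*Proof.* Let $y_0=c$, and let $y_k$ be the $k$-th trial point, computed from the dataset $q_k$. Define
$$e_k=\nabla\mathcal L(y_k)-\nabla\mathcal L_{q_k}(y_k),\qquad E_k=\max\Big\{\|e_k\|,\ \frac{|\mathcal L(y_k)-\mathcal L_{q_k}(y_k)|}{2r}\Big\},$$
and $h_k=h(q_k,q_{k+1})$. The call stops once $E_k\le\tau$. By Lemma A.1, $\sum_kh_k^2\le\delta\Phi$.

Each function $f_z=\ell_z+\frac{L_-}2\|\cdot\|^2$ is convex and $2L$-smooth. Put $u=y_k-y_{k-1}$, so that $\|u\|\le2r$, and let
$$\xi(z)=\|\nabla f_z(y_k)-\nabla f_z(y_{k-1})\|,\qquad\beta(z)=\langle\nabla f_z(y_k)-\nabla f_z(y_{k-1}),u\rangle.$$
Co-coercivity gives $\xi^2\le2L\beta$.

Both $q_k$ and $q_{k+1}$ reproduce the value and gradient at $y_{k-1}$, and $q_{k+1}$ also reproduces them at $y_k$. The gradient error and the value error at $y_k$ are therefore the sums, against $q_{k+1}-q_k$, of
$$\nabla f_z(y_k)-\nabla f_z(y_{k-1})\qquad\text{and}\qquad f_z(y_k)-f_z(y_{k-1})-\langle\nabla f_z(y_{k-1}),u\rangle.$$
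The second expression lies between $0$ and $\beta(z)\le2r\xi(z)$. Hence $E_k\le\sum_z|q_{k+1}(z)-q_k(z)|\,\xi(z)$. This gives $E_k\le8Lr$ and, by (1),
$$E_k^2\le4Lh_k^2\big(\mathbb E_{q_k}\beta+\mathbb E_{q_{k+1}}\beta\big).$$

For $k\ge2$, monotonicity of $\partial\psi$ gives $\langle\nabla\mathcal L_{q_k}(y_k)-\nabla\mathcal L_{q_{k-1}}(y_{k-1}),u\rangle\le0$. Since $\nabla\mathcal L_{q_k}(y_{k-1})=\nabla\mathcal L_{q_{k-1}}(y_{k-1})+e_{k-1}$, it follows that
$$\mathbb E_{q_k}\beta\le2rE_{k-1}+4L_-r^2,\qquad\mathbb E_{q_{k+1}}\beta=\mathbb E_{q_k}\beta+\langle e_k,u\rangle\le\mathbb E_{q_k}\beta+2rE_k.$$

Suppose the first $m$ trials fail, so that $x_k=E_k/\tau>1$ for $k\le m$. With $\theta_k=32Ah_k^2$, the preceding bounds give
$$x_k^2\le\theta_k\max\{x_{k-1},x_k\},\qquad2\le k\le m.$$
Let $\varphi_k=\log_2\log_2(4x_k)>1$. There are two cases.

- If $\theta_k\le1/4$, the maximum must be $x_{k-1}$. Then $4x_k\le\sqrt{4x_{k-1}}$, so $\varphi_k\le\varphi_{k-1}-1$.
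- If $\theta_k>1/4$, then $x_k\le\max\{x_{k-1},\theta_k\}$, so $\varphi_k\le\varphi_{k-1}+4\theta_k$.

In both cases $\varphi_k\le\varphi_{k-1}-1+8\theta_k$. Summing gives $m\le\varphi_1+256A\,\delta\Phi$. Since $x_1\le8Lr/\tau$ and $\delta\Phi\le p$, this proves termination and the bound. ∎

**Lemma B.2.** *Let $L_-=0$. Suppose Algorithm 4 starts with $\mathcal L(x)-\mathcal L(w^*)\le\Delta$ and $\|v-w^*\|\le R$ for some $w^*$. Then it returns $x$ with $\mathcal L(x)-\mathcal L(w^*)\le\Delta/2$.*

*Proof.* Suppose not. Since $\mathcal L(x)$ never increases, the gap exceeds $\Delta/2$ throughout, and $x$ is updated fewer than $2H$ times.

Consider any other iteration. The predicted gradient $g'$ at $y$ has $-g'$ in the normal cone of the ball, so $\langle g',c-y\rangle=r\|g'\|$. As $\|g-g'\|\le\tau$, we get $\langle g,c-y\rangle\ge r\|g\|-2r\tau$. Convexity gives
$$\mathcal L(x)-\frac{\mathcal L(x)-\mathcal L(w^*)}H\ge\mathcal L\Big(x+\frac{w^*-x}H\Big)\ge\mathcal L(y)+\langle g,c-y\rangle+\frac{\langle g,w^*-v\rangle}H.$$
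Therefore
$$\frac{\langle g,v-w^*\rangle}H>-\frac\Delta{4H}+\frac\Delta{2H}+r\|g\|-2r\tau=r\|g\|.$$
So $g\ne0$, and the update lowers $\|v-w^*\|^2$ by more than $(Hr)^2=R^2/H$. This happens fewer than $H$ times. The total number of iterations is then less than $3H$, a contradiction. ∎

*Proof of Theorem 4.5.* Fix $A>0$, and in each phase take $H=\lceil\sqrt{8LR^2/(A\Delta)}\rceil$. Then $Lr/\tau=8LR^2/(H^2\Delta)\le A$. Since $\Phi$ rises by at most $p$ over the entire run, Lemma B.1 bounds the number of rounds by
$$O\Big(1+\iota(A)\sum_{\text{phases}}H+Ap\Big).\tag{7}$$

(a) Let $w^*$ minimize $\mathcal L$ on $\mathcal W$. Start from a minimizer $x$ of $\langle\nabla\mathcal L(0),\cdot\rangle$ on $\mathcal W$. Smoothness and convexity give $\mathcal L(x)-\mathcal L(w^*)\le LR^2/2$.

Run phases with $v=0$ and $\Delta=2^{-j}LR^2$ for $j=1,2,\dots$, as long as $\Delta>\varepsilon$. By Lemma B.2 the final gap is at most $\varepsilon$, and $\sum H\lesssim\sqrt{K/A}+\log(2K)$. Choose $A=(\iota(K)^2K/p^2)^{1/3}$. Since $\iota(A)\lesssim\iota(K)$ and $\iota(K)\log(2K)\lesssim K^{1/3}$, (7) gives the claim.

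(b) Start from $x=0$. In a phase with gap bound $\Delta'$, use $v=x$ and $R^2=2\Delta'/\mu$, which is valid by strong convexity. Over $J$ phases, $\sum H\lesssim J(1+\sqrt{L/(\mu A)})$. The claim follows from (7) with
$$A=\min\Big\{\frac L\mu,\ \Big(\frac{\iota^2J^2L}{\mu p^2}\Big)^{1/3}\Big\}.\qquad∎$$

*Proof of Theorem 4.6.* Put $Q=\Delta/\varepsilon^2$, and choose
$$\lambda=\max\big\{(pL/Q)^{1/2},\ (pLL_-/Q)^{1/3}\big\},\qquad r=\frac\varepsilon{2\lambda},\qquad\tau=\frac{\lambda r}8.$$
Let $y=\text{Project}(x,r,\tau,\lambda)$. If $\|y-x\|<r$, then $\|\nabla\mathcal L(y)\|\le\lambda r+\tau\le\varepsilon$. Otherwise, because the auxiliary dataset matches the value at $x$,
$$\mathcal L(y)\le\mathcal L(x)-\frac{\lambda r^2}2+2r\tau=\mathcal L(x)-\frac{\varepsilon^2}{16\lambda}.$$
Starting from $x=0$, there are thus at most $1+16\lambda Q$ calls.

In Lemma B.1 we have $Lr/\tau=8L/\lambda\le8\sqrt{LQ}$ and $Ap\lesssim pL/\lambda+pLL_-/\lambda^2\lesssim\lambda Q$. The total is $O(\iota(LQ)(1+\lambda Q))$ rounds, which is the stated bound. ∎

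## Appendix C. Proof of Theorem 4.7

Each client holds one link of a chain. A link hides the location of the next link behind $k$ secrets, which are typically revealed one per round.

**Construction.** Let $k$ be the largest integer with $k\log(160k^4)\le p/2$. For large $C$, we have $1\le k\le T$ and $k\gtrsim p/\log p$. Use $N=\lceil2(T+1)/k\rceil$ clients, so that $Nk\le4T$. Set
$$s=\frac1{\sqrt{5Nk}},\quad\gamma=\frac s{25Nk},\quad\alpha=\frac1{2k^{3/2}},\quad n=160k^4,\quad B=\Big\lceil\frac{250(T+1)}{\gamma^2}\Big\rceil.$$
The vector $w$ consists of disjoint blocks indexed by $(j,b)\in[N+1]\times[B]$. Each block contains a scalar $u_{j,b}$ and a $k\times n$ array $V_{j,b}$, whose norm is the Euclidean norm of its entries. The dimension is polynomial in $T$.

The universe is $\mathcal Z=[N]\times[B]^2\times[n]^k$. Thus $\log|\mathcal Z|\le O(\log T)+p/2\le p$ for large $C$.

For $z=(j,b,b',a)$, write $V=V_{j,b}$ and $u'=u_{j+1,b'}$. Write $u=u_{j,b}$ if $j\ge2$, and $u=s$ if $j=1$. Define
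$$P_0=3\max\{\|w\|-1,0\},\qquad P_{k+1}=u-10k\gamma-u',$$
$$P_i=u-10k\gamma-V(i,a_i)+(k+1-i)(\alpha\|V\|+5\gamma),\qquad1\le i\le k.$$
For $i\ge1$, the function $P_i$ is convex and $2$-Lipschitz, and $P_i(0)\le1$. Let $\phi_z^i=\max_{0\le l\le i}P_l$ and $\phi_z=\phi_z^{k+1}$. The loss is the Moreau envelope
$$\ell(w;z)=\min_x\ \phi_z(x)+\frac3{2\gamma}\|x-w\|^2.$$
It is nonnegative, convex, $3$-Lipschitz and $(3/\gamma)$-smooth, and $\phi_z-\frac32\gamma\le\ell(\cdot;z)\le\phi_z$. The minimizing $x$ lies within distance $\gamma$ of $w$. Hence two convex $3$-Lipschitz functions that agree on the ball $\mathbb B(w,\gamma)$ have envelopes with the same value and gradient at $w$.

**Lemma C.1.** *The following identities hold on $\mathbb B(w,\gamma)$, under conditions evaluated at $w$.*

1. *If $\|w\|>5$, then $\phi_z^i=P_0$ for every $i$.*
2. *If $j\ge2$ and the blocks $(j,b)$ and $(j+1,b')$ have norm at most $\gamma$, then $\phi_z=P_0$.*
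3. *If $1\le i\le k$, $|u'|\le\gamma$, and $|V(l,a_l)|\le\alpha\|V\|/2$ for all $l\ge i$, then $\phi_z=\phi_z^i$.*

*Proof.* In case 1, every $x$ in the ball has $\|x\|>4$. So $P_0(x)=3\|x\|-3\ge1+2\|x\|\ge P_l(x)$ for $l\ge1$.

In case 2, $P_l(w)\le2\gamma-10k\gamma+k(\alpha+5)\gamma\le-2\gamma$ for $l\ge1$. So $P_l\le0\le P_0$ on the ball.

In case 3, $P_i(w)-P_l(w)\ge4\gamma$ for $i<l\le k+1$. Since $P_i-P_l$ is $4$-Lipschitz, $P_i\ge P_l$ on the ball. ∎

**The dataset.** Draw $b_1,\dots,b_{N+1}\in[B]$ and $a_1,\dots,a_N\in[n]^k$ independently and uniformly. Client $j$ holds the single example $z_j=(j,b_j,b_{j+1},a_j)$.

Define $w^*$ by $u_{j,b_j}=s$ for $2\le j\le N+1$ and $V_{j,b_j}(i,a_{j,i})=2s$ for $j\le N$ and $i\le k$, with all other coordinates zero. Then $\|w^*\|^2\le5Nks^2=1$. For every client, all $P_i(w^*)\le0$, because $k\alpha\cdot2s\sqrt k=s$. Hence $\min\mathcal L=\mathcal L(w^*)=0$.

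**A simulated run.** Treat the algorithm's output as query $T+1$, and let all later queries be $0$. We run the algorithm against a modified oracle in stages $j=1,\dots,N$. Call the $i$-th query of stage $j$ *lucky* if
$$|V_{j,b_j}(l,a_{j,l})|>\alpha\|V_{j,b_j}\|/2\quad\text{for some }l\ge i.$$
That query is answered as follows.

- Clients before $j$ answer truthfully.
- Clients after $j$ answer with the envelope of $P_0$.
- Client $j$ answers truthfully if the query is lucky, and with the envelope of $\phi^i_{z_j}$ otherwise.

A stage ends after a lucky query or after $k$ queries, whichever comes first.

*Most stages are long.* Condition on the algorithm's randomness, the history before stage $j$, and $b_j$. These are independent of $a_j$. Consider the continuation in which client $j$ always answers the $i$-th query with the envelope of $\phi_{z_j}^i$. Its queries agree with those of the simulated run up to and including the first lucky one. Its $i$-th query is independent of $a_{j,i},\dots,a_{j,k}$.

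An array $V$ has at most $4/\alpha^2$ entries exceeding $\alpha\|V\|/2$ in absolute value. So stage $j$ contains a lucky query with probability at most $4k/(\alpha^2n)=1/10$. By Markov's inequality, with probability at least $4/5$, at least half of the stages have length $k$. In that event the stages cover at least $Nk/2\ge T+1$ queries.

*Later blocks stay small.* The queries in stages before $j$, and the lengths of those stages, are independent of $b_j$. A query of norm at most $5$ has at most $25/\gamma^2$ blocks of norm greater than $\gamma$. By a union bound, the following holds except with probability $25(T+1)/(\gamma^2B)\le1/10$. For each of the first $T+1$ queries that has norm at most $5$, and every $j$ greater than its stage, the block $(j,b_j)$ has norm at most $\gamma$.

**The error.** With probability at least $7/10$, both events occur. Lemma C.1 then shows that the first $T$ simulated answers are truthful, so the real and simulated runs have the same output $\hat w$.

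If $\|\hat w\|>5$, then $\mathcal L(\hat w)\ge12-\frac32\gamma>s/(2N)$. Otherwise $|u_{N+1,b_{N+1}}|\le\gamma$ at $\hat w$. The pieces $P_{k+1}$ of the $N$ clients telescope, which gives
$$\mathcal L(\hat w)\ge\frac{s-\gamma}N-10k\gamma-\frac32\gamma\ge\frac sN-\frac{25}2k\gamma=\frac s{2N}.$$
By averaging, there is a fixed dataset on which the error is at least $s/(2N)$ with probability at least $7/10$ over the algorithm's randomness.

**Rescaling.** The loss $\frac{GR}3\ell(w/R;z)$ satisfies Assumption 4.2, and its error is at least
$$\frac{GRs}{6N}=\frac{GR\,k}{6\sqrt5\,(Nk)^{3/2}}.$$
The loss $\frac{LR^2\gamma}3\ell(w/R;z)$ is convex and $L$-smooth, and its error is at least
$$\frac{LR^2\gamma s}{6N}=\frac{LR^2k}{750\,(Nk)^3}.$$
In both cases $Rw^*\in\mathcal W$ is a minimizer. Since $Nk\le4T$ and $k\gtrsim p/\log p$, both bounds follow. ∎
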